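# A SHORT PROOF OF THE RAYMOND–TRÖLTZSCH SECOND ORDER SUFFICIENT CONDITIONS FOR PARABOLIC CONTROL PROBLEMS WITH STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control problems for semilinear parabolic equations with box constraints on distributed and boundary controls and a general state constraint are considered. A short proof is given of the theorem of Raymond and Tröltzsch on quadratic growth in $L^2$ within an $L^\infty$-neighbourhood of a stationary control. It uses their constraint qualification, their coercivity and continuity assumptions, and the estimate for the Taylor remainder of the Lagrange function on which their proof also relies. An example shows that this estimate must be counted among the hypotheses. The two successive approximations of the original proof are replaced by one linear correction, obtained from Baire's theorem.

**Key words.** Semilinear parabolic equations, state constraints, sufficient optimality conditions, strongly active constraints, quadratic growth

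**AMS subject classifications.** 49K20, 49K27, 35K58

## 1. Introduction.

This paper concerns the main result of Raymond and Tröltzsch [14, Theorem 6.1] on state-constrained control of semilinear parabolic equations. That theorem derives quadratic growth from coercivity of the second derivative of the Lagrange function. Coercivity is required only for *critical directions*, which satisfy the linearized constraints and vanish where the control constraints are strongly active. The difficulty is that the difference of two feasible controls need not be critical.

The proof in [14] reaches a critical direction in two stages. First, the difference is approximated by an element of the linearized cone, by a theorem whose proof is carried over from the elliptic paper of Casas, Tröltzsch and Unger [7]. This element is then cut off on the strongly active set. The cut destroys the linearized state constraint, and a stability theorem of Robinson is needed to restore it. The resulting pieces are estimated separately on the active set and its complement.

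We cut off first. The errors caused by the cut and by the nonlinearity then form a single vector in the constraint space, and one linear correction removes both. Neither the approximation theorem of [7] nor any other stability result for nonlinear constraints is needed. We then subtract the coercivity term from the second derivative, so that a difference of squares replaces the splitting estimates. The argument consists of sections 4 and 5 and the proof of Theorem 6.1. From parabolic theory it takes only well-posedness, the basic $L^2$ and $L^\infty$ bounds, and the maximum principle.

Two points used in [14] are made explicit hypotheses here. The space on which the continuity assumptions are imposed must contain the functions to which they are applied; see (2.4). More importantly, the remainder estimate [14, (6.4)] is stated there, without proof, as a consequence of the continuity assumption (A6). It does follow from weighted bounds of the kind by which (A6) is checked in [14]. It does not follow from the literal wording of (A6), and without it the theorem is false. We prove both facts and list the estimate as (A7).

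The ingredients of our proof have a long history. The transfer of coercivity from a cone to nearby directions goes back to Maurer and Zowe [12] and, with two norms, to Maurer [11]. For strongly active sets we refer to Dontchev, Hager, Poore and Yang [8], and to the work of Osmolovskii reviewed in [13]. Bounding the distance to a cone by a residual is Hoffman's idea [9], and is standard in second order analysis; see Bonnans and Shapiro [1] and, for finitely many state constraints, Casas and Tröltzsch [6]. Lemma 5.1 is a case of the open mapping theorem of Robinson [16] and Ursescu [17]; see also Zowe and Kurcyusz [18]. The absorption of errors on the active set by the first order term is taken from [14]. Our contribution is the shorter route through these ideas, together with the example.

Later results for parabolic problems are due to Casas, de los Reyes and Tröltzsch [4], Krumbiegel and Rehberg [10], Casas, Mateos and Rösch [5], and Casas, Chrysafinos and Mateos [3]. Their proofs use splitting or argue by contradiction. They go beyond [14] in several respects, but they treat pointwise state constraints with other cones and do not contain the theorem considered here.

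Sections 2 and 3 fix the problem and the first order conditions. Section 4 estimates the states, and section 5 constructs the critical direction. The theorem is proved in section 6. The last section, which is not needed for that proof, examines (A7).

## 2. The optimal control problem.

Let $\Omega\subset\mathbb R^N$ be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. Problem **(P)** is to minimize

$$J(y,v,u)=\int_{\overline Q}F(x,t,y)\,d\mu+\int_Q f(x,t,y,v)\,dxdt+\int_\Sigma g(x,t,y,u)\,dSdt$$

subject to

$$y_t+Ay+d(x,t,y,v)=0\ \text{ in }Q,\qquad \partial_{\nu_A}y+b(x,t,y,u)=0\ \text{ on }\Sigma,\qquad y(0)=y_o, \tag{2.1}$$

$$v_-\le v\le v_+,\qquad u_-\le u\le u_+,\qquad E(y)\in K. \tag{2.2}$$

Here $y_o\in C(\overline\Omega)$, $F$ has values in $\mathbb R^m$, and $\mu\in\mathcal M(\overline Q;\mathbb R^m)$. The mapping $E$ goes from $C(\overline Q)$ to a Banach space $Z$, and $K\subset Z$ is closed and convex. The functions $v_\pm,u_\pm$ are essentially bounded. Controls acting only on a subset are obtained by setting the bounds equal to zero elsewhere. This covers the control sets (i) and (ii) of [14], for which Theorem 6.1 there is stated.

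We treat $Q$ and $\Sigma$ together. Let $X=Q\cup\Sigma$ carry the measure $dxdt$ on $Q$ and $dSdt$ on $\Sigma$, and let $\|\cdot\|_\gamma$ be the norm of $L^\gamma(X)$. Each of the pairs

$$a=(v,u),\qquad \varphi=(d,b),\qquad \ell=(f,g),\qquad \Lambda y=(y_t+Ay,\ \partial_{\nu_A}y)$$

is regarded as one function on $X$. Then (2.1) reads $\Lambda y+\varphi(y,a)=0$, $y(0)=y_o$. The set of controls obeying the bounds in (2.2) is denoted by $\mathcal A_{ad}$.

Fix $q>N/2+1$, $s>N+1$, and a continuous nondecreasing function $\eta$ with $\eta(0)=0$. The assumptions keep their labels from [14], where there is no (A4).

**(A1)** $\Gamma$ is of class $C^2$, and $Ay=-\sum_{i,j}D_i(A_{ij}D_jy)$ is uniformly elliptic with $A_{ij}\in C^{1,\nu}(\overline\Omega)$.

**(A2)** $\varphi$ and $\ell$ are measurable in $(x,t)$ and of class $C^2$ in $(y,a)$. At $(y,a)=(0,0)$, their values belong to $L^q(Q)\times L^s(\Sigma)$, and their gradients and Hessians are essentially bounded. The functions $F,F_y,F_{yy}$ are continuous. On each bounded set of arguments, a multiple of $\eta$ is a modulus of continuity for $D^2\varphi$, $D^2\ell$ and $F_{yy}$ with respect to the norm $|y|+|a|$, uniformly in $(x,t)$.

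**(A3)** There is $c_o\in\mathbb R$ such that $\varphi_y\ge c_o$ for all $y$ and all $|a|\le c_{max}$, where $c_{max}$ is an $L^\infty$-bound for $\mathcal A_{ad}$.

Let $W(0,T)=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$ and

$$Y=\{y\in W(0,T)\mid \Lambda y\in L^q(Q)\times L^s(\Sigma),\ y(0)\in C(\overline\Omega)\}.$$

It is known that $Y\subset C(\overline Q)$, and that (2.1) has a unique solution $G(a)\in Y$ for every $a\in\mathcal A_{ad}$ [2], [15].

Fix a feasible pair $\bar w=(\bar y,\bar a)$. A bar over a function means evaluation at $\bar w$. Let $\mathcal H$ be the linear span of $\mathcal A_{ad}-\bar a$. For $h\in\mathcal H$, denote by $G'h$ the solution of the *linearized equation*

$$\Lambda y+\bar\varphi_y\,y+\bar\varphi_a\,h=0,\qquad y(0)=0. \tag{2.3}$$

Let $Y_2$ be any linear subspace of $\{y\in Y\mid y(0)=0,\ \Lambda y\in L^2(X)\}$, normed by $\|y\|_{Y_2}=\|\Lambda y\|_2$, such that

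$$G(a)-\bar y\in Y_2\quad\text{and}\quad G'h\in Y_2\qquad\text{for all }a\in\mathcal A_{ad},\ h\in\mathcal H. \tag{2.4}$$

The whole space satisfies (2.4), since $\Lambda$ maps these functions into $L^\infty(X)$. It corresponds to the choice in [14] for controls acting everywhere. For local controls, [14] takes a smaller space and uses (2.4) for it in section 5 and in (6.4). If that space violates (2.4), it has to be enlarged, for the original proof as well as for ours.

**(A5)** $E$ is of class $C^2$. For $z,\tilde z\in Y_2$, and for $y_1,y_2\in\bar y+Y_2$ with $\|y_i\|_\infty\le M$,

$$\begin{aligned}
&\|E'(\bar y)z\|_Z\le c\|z\|_{Y_2},\qquad \|E''(\bar y)[z,\tilde z]\|_Z\le c\|z\|_{Y_2}\|\tilde z\|_{Y_2},\\
&\|(E'(y_1)-E'(y_2))z\|_Z\le c_M\|y_1-y_2\|_{Y_2}\|z\|_{Y_2},\\
&\|(E''(y_1)-E''(y_2))[z,\tilde z]\|_Z\le c_M\,\eta(\|y_1-y_2\|_\infty)\|z\|_{Y_2}\|\tilde z\|_{Y_2}.
\end{aligned}$$

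We write $\bar y+Y_2$ where [14] has $Y_2$, because states start from $y_o$. The assumptions of this section hold throughout. The letter $c$ denotes constants that depend only on the data, the reference point, its multipliers, and the numbers $\tau,\delta$ introduced below.

## 3. First order necessary optimality conditions.

Let $\bar\lambda\in Z^*$ be a multiplier, and let $\bar p\in L^{q'}(Q)\times L^{s'}(\Sigma)$ stand for an adjoint state together with its trace. For $w=(y,a)$, the *Lagrange function* is

$$\mathcal L(w)=J(w)-\int_X\bar p\,\bigl(\Lambda y+\varphi(y,a)\bigr)+\langle\bar\lambda,E(y)\rangle .$$

Put $\bar H_a=\bar\ell_a-\bar p\,\bar\varphi_a$. The first order conditions are

$$\langle\bar\lambda,\kappa-E(\bar y)\rangle\le0\qquad\text{for all }\kappa\in K, \tag{3.1}$$

$$\mathcal L_y(\bar w)z=0\qquad\text{for all }z\in Y\text{ with }z(0)=0, \tag{3.2}$$

$$\int_X\bar H_a\,(a-\bar a)\ge0\qquad\text{for all }a\in\mathcal A_{ad}. \tag{3.3}$$

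Condition (3.2) is the adjoint equation in transposed form. For fixed $\tau>0$, define the *strongly active set* and the corresponding part of a function $h$ by

$$I_\tau=\{(x,t)\in X\mid |\bar H_a(x,t)|\ge\tau\},\qquad h_I=\chi_{I_\tau}h.$$

If $h\in\mathcal A_{ad}-\bar a$, then $\bar a+\chi h\in\mathcal A_{ad}$ for every measurable characteristic function $\chi$. Hence (3.3) gives $\bar H_ah\ge0$ almost everywhere, and

$$\int_X\bar H_a\,h\ge\tau\|h_I\|_1. \tag{3.4}$$

## 4. Estimates for the state equation.

LEMMA 4.1. *Let $\alpha,\psi\in L^\infty(X)$ with $\alpha\ge c_o$. The problem*

$$\Lambda y+\alpha y=\psi,\qquad y(0)=0 \tag{4.1}$$

*has a unique solution $y\in Y$, and $\|y\|_\gamma\le c\|\psi\|_\gamma$ for $\gamma=2,\infty$, with $c$ independent of $\alpha$.*

*Proof.* For fixed $\alpha$, these are the classical existence theorem, energy estimate and $L^\infty$-estimate [2], [15]. By the weak maximum principle, $|y|$ is bounded by the solution for the data $(c_o,|\psi|)$. So the constant for $\alpha=c_o$ serves for every $\alpha$. □

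For $\alpha=\bar\varphi_y$, the equation also gives $\|\Lambda y\|_2\le c\|\psi\|_2$. With the notation $\Theta=E'(\bar y)G'$, this and (A5) yield

$$\|G'h\|_{Y_2}+\|\Theta h\|_Z\le c\|h\|_2\qquad\text{for all }h\in\mathcal H. \tag{4.2}$$

LEMMA 4.2. *Let $a\in\mathcal A_{ad}$, $y=G(a)$, $h=a-\bar a$, $z=y-\bar y$, and $\|h\|_\infty\le\varrho\le1$. Then*

$$\|z\|_\infty\le c\varrho,\qquad \|z\|_2+\|z\|_{Y_2}\le c\|h\|_2,\qquad \|z-G'h\|_{Y_2}\le c\varrho\|h\|_2, \tag{4.3}$$

$$\|E(y)-E(\bar y)-\Theta h\|_Z\le c\varrho\|h\|_2. \tag{4.4}$$

*Proof.* The function $z$ solves (4.1) with

$$\alpha=\int_0^1\varphi_y(\bar y+\theta z,a)\,d\theta\ge c_o,\qquad \psi=\varphi(\bar y,\bar a)-\varphi(\bar y,a).$$

Since $|\psi|\le c|h|$, we get $\|z\|_\infty\le c\varrho$ and $\|z\|_2\le c\|h\|_2$. By Taylor's formula, $z-G'h$ solves (4.1) with $\alpha=\bar\varphi_y$ and a right-hand side of modulus at most $c(|z|+|h|)^2\le c\varrho(|z|+|h|)$. This gives the last estimate in (4.3), and the bound for $\|z\|_{Y_2}$ follows by (4.2). Finally,

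$$E(y)-E(\bar y)-\Theta h=\int_0^1\bigl(E'(\bar y+\theta z)-E'(\bar y)\bigr)z\,d\theta+E'(\bar y)(z-G'h).$$

By (A5) and (4.3), its norm is at most $c\|h\|_2^2+c\varrho\|h\|_2\le c\varrho\|h\|_2$. □

## 5. Regularity condition and linearization.

Put

$$D=\{h\in\mathcal A_{ad}-\bar a\mid h_I=0\},\qquad C_\tau=\bigcup_{\theta\ge0}\theta D,\qquad K(E(\bar y))=\bigcup_{\theta\ge0}\theta\,(K-E(\bar y)).$$

Both $D$ and $K-E(\bar y)$ are convex and contain $0$. Thus $C_\tau$ and $K(E(\bar y))$ are convex cones, and in particular are closed under addition. A direction $h$ is *critical* if $h\in C_\tau$ and $\Theta h\in K(E(\bar y))$. The regularity condition of [14] is

**(R)$_\tau$** $\qquad\Theta\,C_\tau-K(E(\bar y))=Z.$

LEMMA 5.1. *Assume* (R)$_\tau$. *For every $\zeta\in Z$ there is $k\in C_\tau$ with $\Theta k-\zeta\in K(E(\bar y))$ and $\|k\|_2\le c\|\zeta\|_Z$.*

*Proof.* The set $D$ is bounded, closed and convex in $L^2(X)$, hence weakly compact. By (4.2), $\Theta D$ is weakly compact too. Therefore the convex set $S=\Theta D-(K-E(\bar y))$ is closed. It is absorbing by (R)$_\tau$, so by Baire's theorem it contains a closed ball about $0$ of some radius $\varepsilon>0$.

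For $\zeta=0$, take $k=0$. Otherwise write $\varepsilon\zeta/\|\zeta\|_Z=\Theta k_0-\kappa$ with $k_0\in D$ and $\kappa\in K-E(\bar y)$, and take $k=\|\zeta\|_Z\,k_0/\varepsilon$. The estimate holds because $D$ is bounded. □

THEOREM 5.2. *Assume* (R)$_\tau$. *Let $(y,a)$ be feasible, $h=a-\bar a$, and $\|h\|_\infty\le\varrho\le1$. Then there is a critical direction $h^*$ with*

$$\|h-h^*\|_2\le c\,\bigl(\|h_I\|_2+\varrho\|h\|_2\bigr). \tag{5.1}$$

*Proof.* The function $h-h_I$ belongs to $D$. Put

$$\zeta=E(y)-E(\bar y)-\Theta(h-h_I).$$

By (4.2) and (4.4), $\|\zeta\|_Z\le c(\|h_I\|_2+\varrho\|h\|_2)$. Take $k$ from Lemma 5.1 and set $h^*=h-h_I+k$. Then $h^*\in C_\tau$ and (5.1) holds. Since $E(y)\in K$,

$$\Theta h^*=\bigl(E(y)-E(\bar y)\bigr)+(\Theta k-\zeta)\in K(E(\bar y)).\qquad\square$$

## 6. Second order conditions.

**6.1. Space and time dependent controls.** For $\xi=(z,h)\in Y_2\times\mathcal H$, put $\|\xi\|=\|z\|_{Y_2}+\|h\|_2$. The second derivative of $\mathcal L$ is the symmetric bilinear form with

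$$\mathcal L''(\bar w)[\xi,\xi]=\int_{\overline Q}\bar F_{yy}z^2\,d\mu+\langle\bar\lambda,E''(\bar y)[z,z]\rangle+\int_X(z,h)\bigl(D^2\bar\ell-\bar p\,D^2\bar\varphi\bigr)(z,h)^\top .$$

For feasible $w=\bar w+\xi$, define the remainder $r(w)$ by

$$\mathcal L(w)=\mathcal L(\bar w)+\mathcal L'(\bar w)\xi+\tfrac12\mathcal L''(\bar w)[\xi,\xi]+r(w).$$

The remaining hypotheses are the following.

**(A6)** $|\mathcal L''(\bar w)[\xi_1,\xi_2]|\le c\|\xi_1\|\|\xi_2\|$ for all $\xi_1,\xi_2\in Y_2\times\mathcal H$.

**(A7)** $|r(w)|\le c\,\eta(\|z\|_\infty+\|h\|_\infty)\,\|(z,h)\|^2$ for all feasible $w=\bar w+(z,h)$ with $\|h\|_\infty\le1$.

**(SSC)$_\tau$** There is $\delta>0$ such that $\mathcal L''(\bar w)[(G'h,h),(G'h,h)]\ge\delta\|h\|_2^2$ for every critical direction $h$.

Assumption (A7) is the estimate [14, (6.4)]. The coercivity condition in [14] has an additional nonnegative term on the right, so it implies ours.

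THEOREM 6.1. *Let the feasible pair $\bar w$ satisfy the first order conditions* (3.1)–(3.3), *as well as* (R)$_\tau$ *and* (SSC)$_\tau$ *for some $\tau>0$. Assume* (A1)–(A3), *and* (A5)–(A7) *for a space $Y_2$ as in* (2.4). *Then for every $\sigma\in(0,\delta/2)$ there is $\varrho>0$ such that*

$$J(w)\ge J(\bar w)+\sigma\|a-\bar a\|_2^2+\frac\tau2\int_{I_\tau}|a-\bar a| \tag{6.1}$$

*for all feasible $w=(y,a)$ with $\|a-\bar a\|_\infty\le\varrho$.*

*Proof.* Let $w$ be feasible, write $\xi=(z,h)=w-\bar w$, and suppose $\|h\|_\infty\le\varrho\le1$. No constant below depends on $w$ or $\varrho$. The state equation and (3.1) give $J(w)-J(\bar w)\ge\mathcal L(w)-\mathcal L(\bar w)$. By (3.2) and (3.4), therefore,

$$J(w)-J(\bar w)\ge\tau\|h_I\|_1+\tfrac12\mathcal L''(\bar w)[\xi,\xi]+r(w). \tag{6.2}$$

Take $h^*$ from Theorem 5.2 and put $\xi^*=(G'h^*,h^*)$. From (4.2), (4.3) and (5.1),

$$\|\xi-\xi^*\|\le c\bigl(\|h_I\|_2+\varrho\|h\|_2\bigr),\qquad \|\xi+\xi^*\|\le c\|h\|_2.$$

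The symmetric form $B[\xi_1,\xi_2]=\mathcal L''(\bar w)[\xi_1,\xi_2]-\delta\int_Xh_1h_2$ is bounded by (A6), and $B[\xi^*,\xi^*]\ge0$ by (SSC)$_\tau$. Hence

$$B[\xi,\xi]\ge B[\xi-\xi^*,\xi+\xi^*]\ge-c\bigl(\|h_I\|_2+\varrho\|h\|_2\bigr)\|h\|_2\ge-c\sqrt\varrho\,\bigl(\|h_I\|_1+\|h\|_2^2\bigr),$$

where the last step uses $\|h_I\|_2^2\le\varrho\|h_I\|_1$. Moreover, $|r(w)|\le c\,\eta(c\varrho)\|h\|_2^2$ by (A7) and (4.3). Inserting both estimates in (6.2), we obtain

$$J(w)-J(\bar w)\ge\bigl(\tau-c\sqrt\varrho\bigr)\|h_I\|_1+\Bigl(\frac\delta2-c\sqrt\varrho-c\,\eta(c\varrho)\Bigr)\|h\|_2^2 .$$

For small $\varrho$ this implies (6.1). □

Since $(\|v\|_{L^2(Q)}+\|u\|_{L^2(\Sigma)})^2\le2\|(v,u)\|_2^2$, dropping the last term of (6.1) gives the conclusion of [14, Theorem 6.1].

**6.2. Time dependent controls.** A variant is indicated in [14, section 6.2] for controls $a=\sum_{i=1}^na^i(t)e_i(x)$ with box constraints on the coefficients $a^i$. Each $e_i$ is a bounded function on $\Omega$ or on $\Gamma$, and we take the $e_i$ linearly independent. In this variant, $\|\cdot\|_2$ is replaced, also in the definition of $Y_2$, by

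$$\|\psi\|_*=\|\psi\|_{L^2(0,T;L^\infty(\Omega))}+\|\psi\|_{L^2(0,T;L^\infty(\Gamma))}.$$

One more linear estimate is then needed: for $\alpha=c_o$, the solution of (4.1) satisfies $\|y\|_*\le c\|\psi\|_*$ (see [14, Theorem 4.1]). With it, section 4 holds for $\|\cdot\|_*$, because this norm is monotone in $|\psi|$ and bounded by $c\|\psi\|_\infty$.

Now identify a control with its coefficients, viewed as a function on $X'=\{1,\dots,n\}\times(0,T)$. On controls, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are equivalent to the norms of $L^2(X')$ and $L^\infty(X')$. Define $I_\tau\subset X'$ by means of the function $(i,t)\mapsto\int\bar H_a(\cdot,t)\,e_i$. Then (3.4), section 5 and the proof of Theorem 6.1 apply unchanged, with the norms and integrals of controls taken over $X'$. So Theorem 6.1 holds for this variant under the corresponding hypotheses.

## 7. The remainder estimate.

**7.1. Verification of (A7).** In [14, sections 7.2 and 7.3], (A6) is checked term by term. One bounds $\bar p z^2$ in $L^1$ if the control enters additively, $\bar pz$ in $L^2$ if it enters as a factor, and $\bar p$ in $L^\infty$ in general. Bounds of this kind also give (A7).

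PROPOSITION 7.1. *Under the assumptions of section 2, suppose that*

$$\int_{\overline Q}z^2\,d|\mu|+\int_X|\bar p|\,\bigl(z^2+|zh|+h^2\bigr)\le c\|(z,h)\|^2\qquad\text{on }Y_2\times\mathcal H. \tag{7.1}$$

*Then* (A7) *holds. Each of the four terms may be omitted if the corresponding derivative $F_{yy}$, $\varphi_{yy}$, $\varphi_{ya}$ or $\varphi_{aa}$ is independent of $(y,a)$. For the last three, this may be done on $Q$ and on $\Sigma$ separately.*

*Proof.* With $\xi=(z,h)=w-\bar w$,

$$r(w)=\int_0^1(1-\theta)\bigl(\mathcal L''(\bar w+\theta\xi)-\mathcal L''(\bar w)\bigr)[\xi,\xi]\,d\theta.$$

By (4.3), all arguments stay in a fixed bounded set. Second derivatives that are independent of $(y,a)$ cancel. Let $W$ be the left-hand side of (7.1). By (A2) and the last inequality in (A5), the modulus of the integrand is at most

$$c\,\eta(\|z\|_\infty+\|h\|_\infty)\,\bigl(W+\|z\|_2^2+\|h\|_2^2+\|z\|_{Y_2}^2\bigr).$$

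The last factor is at most $c\|\xi\|^2$ by (7.1) and (4.3). □

**7.2. Assumption (A7) cannot be omitted.** Let $\Omega=(0,1)$, and minimize

$$J=y(\tfrac12,T)+\int_Qv^2+\int_\Sigma u^2$$

subject to

$$y_t-y_{xx}+v^3=0,\qquad \partial_\nu y=0,\qquad y(0)=0,\qquad |v|\le1,\quad |u|\le1.$$

Take $E=0$ and $K=Z=\mathbb R$. Then (A1)–(A3), (A5) and (R)$_\tau$ hold at $\bar w=0$.

Put $\bar\lambda=0$, and let $\bar p(x,t)$ be the Neumann heat kernel of $\Omega$ at the points $x$ and $\frac12$ and time $T-t$. This function is positive, continuous and unbounded on $Q$. It is bounded on $\Sigma$, and it belongs to $L^{q'}(Q)$ because $q'<3$. The representation formula $z(\frac12,T)=\int_X\bar p\,\Lambda z$, valid for $z\in Y$ with $z(0)=0$, is precisely (3.2). Furthermore,

$$\bar H_a=0,\qquad G'=0,\qquad \mathcal L''(\bar w)[(z,h),(z,h)]=2\|h\|_2^2.$$

Thus (3.1), (3.3), (A6) and (SSC)$_\tau$ hold, also in the form stated in [14]. But at every feasible point,

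$$J=\int_Qv^2(1-\bar p\,v)+\int_\Sigma u^2.$$

For every $\varepsilon\in(0,1)$, the controls $u=0$ and $v=\varepsilon\chi_{\{\bar p>1/\varepsilon\}}$ give $J<0=J(\bar w)$. So $\bar w$ is not locally optimal in $L^\infty$.

Assuming local optimality in advance would not help. Under the bounds $0\le v\le\min\{1,1/\bar p\}$, the point $\bar w$ is a global minimizer. Yet $u=0$ and $v=\chi_{\{\bar p>1/\varepsilon\}}/\bar p$ give $J=0$, so quadratic growth still fails.
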